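\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spn}{span}

\title{On the cost of moving data in exact ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sorted lists of length $n$ can be merged in linear time, and the merged list is a continuous and piecewise linear function of the input. We prove that no ReLU network of linear size computes this function exactly. At least $(\frac12-o(1))\,n\ln\ln n$ neurons are needed, whatever the depth, the connections and the real weights. For networks in which the order of the inputs determines which neurons are active, the bound improves to order $n\log n$, which matches Batcher's merging network. For unrestricted networks the gap between these two orders remains open. The general bound follows from an inequality for the cost of branching: a choice among $K$ disjoint destinations for $B$ real numbers takes on the order of $B\log K$ neurons or more, and these costs add up over nested choices. A second application is sharp without restrictions on the network. An explicit continuous function, which passes records through conditional swaps, is computed in time ${\mathcal O}(N)$ using pointers, while its smallest exact ReLU network has $\Theta(N\log N)$ neurons.
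\end{abstract}

\section{Introduction}

A feedforward network with the activation function $\ReLU(t)=\max(0,t)$ can be read as a program, in which every neuron is a conditional statement. Huybrechs~\cite{huybrechs} develops this view and asks which algorithms can be compiled to such a network. His first example is an exact sorting network, obtained by repeated use of Batcher's bitonic merge~\cite{batcher}. He concludes with two observations on the limits of the approach. A network has something like a stack, but it has no heap. In addition, the networks obtained from algorithms are sparse, and they say little about what a dense network could do.

Merging brings these two observations together. The conventional algorithm keeps a pointer into each list and makes at most $2n-1$ comparisons. Batcher's network has no pointers and makes about $n\log_2 n$ comparisons. The logarithm is known to be necessary in a network of comparison elements, in which every number travels along a path of wires. Yet, a ReLU network need not keep numbers intact. It can add them together, pass the sum through one neuron, and separate them later on by cancellation. If we count only neurons, then all of this linear algebra is free. Can it take the place of pointers?

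The goal of this paper is to show that it cannot. The standard argument for lower bounds at unrestricted depth does not help here. A network with $M$ neurons has at most $2^M$ linear pieces, but merging has fewer than $4^n$ pieces. In fact, no argument that also bounds the depth of linear decision trees can give more than $2n-1$. We need an argument that charges a network for moving numbers, even when there is little to decide about them.

\subsection{Critical neurons and conditional branching}

Consider a statement which copies an array of $B$ real numbers to one of $K$ places:
\begin{verbatim}
    k = address(x)
    y[k] = v
\end{verbatim}
Such a statement can be part of an algorithm with continuous output. We examine a network for that algorithm at an input $x$ where all $K$ branches meet. Some neurons are \emph{critical} at $x$, meaning that their input is exactly zero. All others are affine near $x$, so the critical neurons have to do the work of branching.

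We show that a small step into a suitable branch reduces the number of critical neurons by about $B\ln K$ or more. These neurons are affine near the new input. Hence, they cannot help with a decision that is still open there, and a second, much smaller step has to be paid for by other neurons. In this way the costs of many branches add up, although the network is free to share neurons among its tasks.

\subsection{Structure of the paper and results}

We define the model in~\S\ref{s:merging}, and we settle the cost of merging for a class of networks that includes the usual constructions. The general inequality is the subject of~\S\ref{s:branching}, and it is applied in~\S\ref{s:examples}. All lower bounds concern exact computation in real arithmetic. The results are as follows.
\begin{itemize}
\item Every ReLU network that merges two sorted lists of length $n$ has at least $(\frac12-o(1))\,n\ln\ln n$ neurons. This is our main result (Theorem~\ref{thm:merge}).
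\item If the network is order-affine, in the sense of Definition~\ref{def:orderaffine}, and $n$ is a power of two, then it has at least $\frac12 n\log_2 n+n$ neurons. This is within a factor two of Batcher's network (Theorem~\ref{thm:orderaffine}).
\item An explicit continuous function with ${\mathcal O}(N)$ inputs and outputs has a linear-time algorithm, while its smallest ReLU network has $\Theta(N\log N)$ neurons (Theorem~\ref{thm:records} and Corollary~\ref{cor:compile}).
\item Cancellation does help away from the inputs where branches meet. For very long records, and for controls bounded away from zero, the routing problem behind the previous result takes only a linear number of neurons (Proposition~\ref{prop:dense}).
\end{itemize}

\subsection{Related work}

Floyd proved that merging takes on the order of $n\log n$ comparison elements~\cite[\S5.3.4]{knuth}, and Miltersen, Paterson and Tarui determined the leading constant~\cite{mpt}. Pippenger and Valiant obtained bounds of this order for graphs with disjoint paths and for monotone circuits~\cite{pv}. Our Theorem~\ref{thm:orderaffine} follows the recursion of Floyd. Our Theorem~\ref{thm:branch} is a linear algebraic counterpart of the fact that paths from one source to $K$ destinations have logarithmic average length in a graph of bounded degree. The classical arguments do not allow cancellation. For Boolean circuits, which do allow it, a bound of order $n\log n$ for shifting is known under the network coding conjecture~\cite{afkl}. Logarithmic overhead has been proved unconditionally for oblivious memory that serves its requests one at a time~\cite{ln}. Our nested perturbations play a role similar to such a sequence of requests.

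Hertrich and Sering study ReLU networks as a model of exact computation, and they single out lower bounds as a major challenge~\cite{hs}. Networks of polynomial size are now known for problems such as maximum weight matching~\cite{virtual}, while there exist matroids for which optimization takes exponential size~\cite{bhkl}. Safran proves superlinear lower bounds for the exact maximum in networks of small depth~\cite{safran}, and Dutta, Safran and Valiant approximate the median at constant depth and linear width~\cite{dsv}. Order-affine networks are a version of the conforming networks used for depth bounds in~\cite{hbds,ghl}. Removing neurons by restricting the input to a region where they are affine is a form of the classical method of gate elimination. The new ingredient here is the estimate of how many neurons are removed. We are not aware of an earlier superlinear lower bound for merging by general ReLU networks.

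\section{Neural networks for exact merging}\label{s:merging}

\subsection{The model}

A network has an input $x\in\mathbb{R}^d$ and neurons $h=1,\ldots,M$. Its \emph{state} is the vector
\[
 w(x)=(x,w_1(x),\ldots,w_M(x))\in\mathbb{R}^{d+M}.
\]
The state and the output $\Phi(x)$ are defined by
\begin{equation}\label{eq:network}
 z_h(x)=\ell_h(w(x))+\beta_h,\qquad w_h(x)=\ReLU(z_h(x)),\qquad \Phi(x)=A\,w(x)+\beta_0 .
\end{equation}
Here $A$ is a matrix, and $\ell_h$ is a linear functional that depends only on the input and on the neurons before $h$. For any $\omega\in\mathbb{R}^{d+M}$, we call its first $d$ coordinates the \emph{input part}, and we write $\omega_h$ for the coordinate of neuron $h$.

The size of the network is $M$. All skipping connections are present and the weights are arbitrary real numbers, so lower bounds in this model apply to layered networks of any shape. A comparison element takes a single neuron, since
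\[
 \max(s,t)=t+\ReLU(s-t),\qquad \min(s,t)=s-\ReLU(s-t).
\]
Thus, the bounds also count the binary $\min$ and $\max$ gates in a circuit with free addition, subtraction and scaling. Up to a constant factor, they hold for any fixed continuous activation function with finitely many linear pieces.

We sort in descending order. Let
\[
 D_n=\{(a,b)\in[0,1]^{2n} : a_1\geq\cdots\geq a_n,\ b_1\geq\cdots\geq b_n\}.
\]
A network \emph{merges} if, for every $(a,b)\in D_n$, its output consists of the $2n$ entries in descending order. Nothing is required outside $D_n$. If $n$ is a power of two, then Batcher's odd-even merge achieves this with $n\log_2 n+1$ comparison elements~\cite{batcher}, and hence with that many neurons.

\subsection{A special case: order-affine networks}

Each interleaving of the two lists defines a closed simplex in $D_n$, consisting of the inputs for which that interleaving is sorted.

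\begin{definition}\label{def:orderaffine}
A network is order-affine if no $z_h$ takes both a positive and a negative value on the same simplex.
\end{definition}

Networks of comparison elements are order-affine, including those made from the four-neuron element of~\cite{huybrechs}. The definition also admits dense weights and cancellation, so we cannot follow numbers along wires. We count the dimension of the space spanned by the states instead.

\begin{theorem}\label{thm:orderaffine}
Let $n$ be a power of two. An order-affine network that merges two lists of length $n$ has at least $\frac12 n\log_2 n+n$ neurons.
\end{theorem}

\begin{proof}
For $0\leq i,j\leq n$, consider the input in which the first $i$ entries of $a$ and the first $j$ entries of $b$ are $1$, and all others are $0$. We denote its state by $w(i,j)$. The output consists of $i+j$ ones followed by zeros. If $i\leq i'$ and $j\leq j'$, then the two inputs lie in a common simplex, so no $z_h$ has opposite signs at $(i,j)$ and $(i',j')$.

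For a square $Q$ of this grid, let $Z(Q)$ be the span of the differences of states at points of $Q$. We use the following observation twice. If $z_h\geq0$ on a set of points, then $\omega_h=\ell_h(\omega)$ for all $\omega$ in the span of the differences of their states. If $z_h\leq0$ on the set, then $\omega_h=0$.

Let $Q=[i,i+2T]\times[j,j+2T]$, and define
\begin{align*}
 Q_1&=[i,i+T]\times[j,j+T],\qquad Q_2=[i+T,i+2T]\times[j+T,j+2T],\\
 U&=\spn\{w(i+2T,j+t)-w(i+2T,j+t-1) : t=1,\ldots,T\}.
\end{align*}
The matrix $A$ maps the generators of $U$ to the unit vectors at the positions $i+j+2T+t$. Hence, $\dim U=T$ and $A$ is injective on $U$. We claim that the sum $Z(Q_1)+Z(Q_2)+U$, which lies in $Z(Q)$, is direct.

Suppose that $\xi+\eta+\omega=0$ with $\xi\in Z(Q_1)$, $\eta\in Z(Q_2)$ and $\omega\in U$. The inputs that vary on $Q_2$ do not occur in $\xi$ or $\omega$, so the input part of $\eta$ is zero. If $\eta\neq0$, let $h$ be the first neuron with $\eta_h\neq0$. Then $\ell_h(\eta)=0$, and by the observation $z_h$ takes both signs on $Q_2$. Every point of $Q_1$ lies componentwise below every point of $Q_2$. Therefore $z_h$ vanishes on $Q_1$, and $\xi_h=\ell_h(\xi)=0$. It follows that $\omega_h\neq0$ and $\ell_h(\omega)=0$. This contradicts the observation, because the points that define $U$ form a chain.

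Thus $\eta=0$ and $A\xi=-A\omega$. The vector $A\xi$ vanishes beyond position $i+j+2T$, and $A\omega$ vanishes up to that position. So $A\omega=0$, which gives $\omega=\xi=0$. We have shown that
\[
 \dim Z(Q)\geq\dim Z(Q_1)+\dim Z(Q_2)+T.
\]
A square of side one has $\dim Z(Q)=3$, since the output is not an affine function of the input on its four corners. By induction, the whole grid has $\dim Z\geq 3n+\frac12 n\log_2 n$. On the other hand, $\dim Z\leq 2n+M$.
\end{proof}

The hypothesis ensures that a neuron which changes sign in one half of the problem is idle in the other half. A general network has no such property. For example, it can compare the spread of one group of inputs with that of another, and assign its neurons to the groups accordingly. We need another way to keep the costs of subproblems apart.

\section{The cost of a branch in a ReLU network}\label{s:branching}

From here on we make no assumptions about the network~\eqref{eq:network}.

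\subsection{Small perturbations of the input}

Neuron $h$ is \emph{critical} at $x$ if $z_h(x)=0$. We denote the number of critical neurons by $\nu(x)$, so that $0\leq\nu(x)\leq M$.

Fix $x$. For each direction $u\in\mathbb{R}^d$ there is a vector $w'(u)$ such that
\[
 w(x+\varepsilon u)=w(x)+\varepsilon\,w'(u)\qquad\text{for all sufficiently small }\varepsilon>0.
\]
Indeed, by induction on $h$, this holds for the vector with input part $u$ and with
\begin{equation}\label{eq:derivative}
 w'_h(u)=\begin{cases}
 \ell_h(w'(u)), & z_h(x)>0,\\
 0, & z_h(x)<0,\\
 \ReLU\bigl(\ell_h(w'(u))\bigr), & z_h(x)=0.
 \end{cases}
\end{equation}
In particular, $w'$ is continuous and piecewise linear. For small $\varepsilon>0$ we have $z_h(x+\varepsilon u)=z_h(x)+\varepsilon\,\ell_h(w'(u))$, and therefore
\begin{equation}\label{eq:release}
 \nu(x+\varepsilon u)=\nu(x)-\#\{h : z_h(x)=0,\ \ell_h(w'(u))\neq0\}.
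\end{equation}
A sufficiently small step never increases $\nu$. Moreover, the decreases along any sequence of steps add up to at most $M$.

\subsection{Branches with independent destinations}

We now formalize the statement \texttt{y[k] = v} of the introduction. A direction $u_k$ selects the branch, a vector $v$ holds the data, and a linear map $J_k$ describes where the data goes.

\begin{definition}\label{def:branch}
A $K$-way branch of dimension $B$ at $x$ consists of a $B$-dimensional subspace $V\subseteq\mathbb{R}^d$, a nonempty relatively open set $\Omega\subseteq V$, directions $u_1,\ldots,u_K$, output vectors $c_1,\ldots,c_K$ and linear maps $J_1,\ldots,J_K$ from $V$ to the output space, with the following properties.
\begin{enumerate}
\item For each $k$ and each $v\in\Omega$, and for all sufficiently small $\varepsilon>0$,
\[
 \Phi(x+\varepsilon(u_k+v))=\Phi(x)+\varepsilon(c_k+J_kv).
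\]
\item The space $J_1V+\cdots+J_KV$ has dimension $KB$.
\end{enumerate}
\end{definition}

The definition involves only the function that the network computes. Its second condition holds if the maps $J_k$ copy $B$ coordinates to disjoint sets of output positions. We write $H_K=1+\frac12+\cdots+\frac1K$.

\begin{theorem}\label{thm:branch}
Suppose that a network has a $K$-way branch of dimension $B$ at $x$. Then there exist $k$ and $v\in\Omega$ such that, for all sufficiently small $\varepsilon>0$,
\[
 \nu(x+\varepsilon(u_k+v))\leq\nu(x)-B\,(H_K-1).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: linearizing each branch.} Since $w'$ is piecewise linear, for each $k$ there is a ball $\Omega_k\subseteq\Omega$, open in $V$, on which $v\mapsto w'(u_k+v)$ is affine. Let $T_k:V\to\mathbb{R}^{d+M}$ be its linear part. The input part of $T_kv$ is $v$, and $AT_k=J_k$ by the first condition of Definition~\ref{def:branch}.

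The functions $v\mapsto\ell_h(w'(u_k+v))$ are affine on $\Omega_k$. We choose $v_k\in\Omega_k$ outside the zero sets of those that are not constant. We say that branch $k$ \emph{uses} neuron $h$ if $h$ is critical at $x$ and $\ell_h\circ T_k\neq0$. In that case $\ell_h(w'(u_k+v_k))\neq0$. By~\eqref{eq:release}, it suffices to show that some branch uses at least $B(H_K-1)$ neurons.

For all $h$ and $k$ there is a slope $\theta_{hk}\in\{0,1\}$ such that
\begin{equation}\label{eq:slope}
 (T_kv)_h=\theta_{hk}\,\ell_h(T_kv),\qquad v\in V.
\end{equation}
This follows from~\eqref{eq:derivative} in three cases. If $h$ is not critical, then the slope is determined by the sign of $z_h(x)$ and does not depend on $k$. If branch $k$ uses $h$, then the argument of the ReLU has a fixed sign near $v_k$. If $h$ is critical and branch $k$ does not use it, then that argument is constant on $\Omega_k$. In this last case both sides of~\eqref{eq:slope} vanish for either choice of slope.

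\emph{Step 2: branches have to share neurons.} For $S\subseteq\{1,\ldots,K\}$, let $g(S)$ be the number of neurons that are used by at least two branches in $S$. We claim that
\begin{equation}\label{eq:shared}
 g(S)\geq B\,\max(|S|-1,0).
\end{equation}
Let $S$ be nonempty and let $U=\sum_{k\in S}T_kV$. The space $AU=\sum_{k\in S}J_kV$ has dimension $|S|B$, so $\dim U\geq|S|B$.

Consider a neuron $h$ that is used by at most one branch in $S$. By the three cases above, a single slope $\theta_h$ satisfies~\eqref{eq:slope} for all $k\in S$. Hence, $\omega_h=\theta_h\ell_h(\omega)$ for every $\omega\in U$. Now suppose that $\omega\in U$ has zero input part and vanishes at the other $g(S)$ neurons. Induction on $h$ shows that $\omega=0$. The input parts of vectors in $U$ lie in $V$, so $\dim U\leq B+g(S)$. This proves~\eqref{eq:shared}.

\emph{Step 3: averaging over sets of all sizes.} Let $t_h$ be the number of branches that use $h$. We include each branch in $S$ independently with probability $p$. Taking expectations in~\eqref{eq:shared} gives
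\begin{equation}\label{eq:expected}
 \sum_{h=1}^M P_{t_h}(p)\geq B\,E_K(p),\qquad E_K(p)=Kp-1+(1-p)^K,
\end{equation}
where $P_t(p)$ is the probability of at least two successes in $t$ trials. We integrate this inequality against $p^{-2}\,dp$ on $(0,1)$.

On the left, $P_0=P_1=0$, and $P_t-P_{t-1}=(t-1)p^2(1-p)^{t-2}$ for $t\geq2$. Each of these differences contributes exactly $1$, so
\[
 \int_0^1P_t(p)\,\frac{dp}{p^2}=\max(t-1,0)\leq t.
\]
On the right, $E_1=0$ and $E_{j+1}-E_j=p\,(1-(1-p)^j)$. Since $\int_0^1(1-(1-p)^j)\,p^{-1}dp=H_j$, we obtain
\[
 \int_0^1E_K(p)\,\frac{dp}{p^2}=\sum_{j=1}^{K-1}H_j=K(H_K-1).
\]
Thus~\eqref{eq:expected} yields $\sum_ht_h\geq KB(H_K-1)$. The average branch uses at least $B(H_K-1)$ neurons.
\end{proof}

\begin{remark}
Taking all branches in~\eqref{eq:shared} shows that the network has at least $(K-1)B$ critical neurons at $x$. That estimate alone would allow each branch to use only about $B$ of them. The logarithm appears because small sets of branches have to share neurons too. Two branches share at least $B$ neurons, four share at least $3B$, and so on, as they would near the root of a binary tree of switches.
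\end{remark}

\section{Lower bounds for two linear-time algorithms}\label{s:examples}

To apply Theorem~\ref{thm:branch} we need a long sequence of branches, each of which is still open after the previous ones have been taken. We do not control which $k$ the theorem provides, so the sequence has to continue after every possible outcome.

\subsection{Merging with an arbitrary network}

We start from an input in which almost all entries are equal. A run of consecutive entries of $a$ can then be placed at many positions among the entries of $b$. After it has been placed, the entries above it remain equal to each other, and so do the entries below it. We continue recursively in these two groups.

There is a tension in this recursion. A large number of destinations makes a branch expensive, but it also allows the entries of $b$ to be divided unevenly, so that later runs may have too few places to go. A variance estimate shows that $L$ levels of recursion leave room for almost $\sqrt L$ destinations at each level.

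\begin{theorem}\label{thm:merge}
A ReLU network that merges two sorted lists of length $n$ exactly has at least
\[
 \Bigl(\frac12-o(1)\Bigr)\,n\ln\ln n
\]
neurons. More precisely, let $K$, $L$ and $\gamma$ be positive integers with $L>2K$ and $\gamma L2^L\leq n$. Then
\begin{equation}\label{eq:mergebound}
 M\geq\gamma L2^L\left(1-\frac{4K^2L}{(L-2K)^2}\right)(H_K-1).
\end{equation}
\end{theorem}

\begin{proof}
Let $B_t=\gamma2^{L-t}$ for $t=0,\ldots,L$. For $t<L$ and an integer $r\geq0$, a \emph{tie of type $(t,r)$} in an input $x\in D_n$ is a set of $(L-t)B_t$ entries of $a$ and $rB_t$ entries of $b$ that have a common value in $(0,1)$, which no other entry has. These entries are consecutive in each list.

Initially, the first $\gamma L2^L$ entries of both lists are $\frac12$ and the remaining ones are $0$. This input has one tie of type $(0,L)$.

\emph{Splitting one tie.} Consider a tie of type $(t,r)$ at the current input $x$. We divide its entries from $a$, in order, into three parts:
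\[
 (L-t-1)B_{t+1}\ \text{upper entries},\qquad\text{a run of }B_t\text{ entries},\qquad(L-t-1)B_{t+1}\ \text{lower entries}.
\]
For an integer $k$ with $0\leq 2k\leq r$, we divide its entries from $b$ into
\[
 (r+2k)B_{t+1}\ \text{upper entries}\qquad\text{and}\qquad(r-2k)B_{t+1}\ \text{lower entries}.
\]
The counts agree because $B_t=2B_{t+1}$. Let $u_k$ equal $1$ on the upper entries, $-1$ on the lower entries and $0$ elsewhere. Let $V$ consist of the vectors supported on the run, and let $\Omega\subset V$ be given by
\[
 1>v_1>\cdots>v_{B_t}>-1.
\]
Note that $V$ and $\Omega$ do not depend on $k$.

For $v\in\Omega$ and small $\varepsilon>0$, the input $x+\varepsilon(u_k+v)$ lies in $D_n$. Its merged list contains the upper entries, the run and the lower entries, in that order, in the positions previously occupied by the tie. The run is copied to the positions
\[
 q+kB_t+1,\ \ldots,\ q+(k+1)B_t,
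\]
where $q$ does not depend on $k$. These sets are disjoint for different $k$.

If $r\geq2K$, then the values $k=0,\ldots,K-1$ form a $K$-way branch of dimension $B_t$. We take the step provided by Theorem~\ref{thm:branch}, which reduces $\nu$ by at least $B_t(H_K-1)$. If $r<2K$, then we take a small step with $k=0$ and any $v\in\Omega$, which does not increase $\nu$. In both cases we choose $\varepsilon$ so small that all other ties remain ties. If $t+1<L$, then the upper and the lower entries form two new ties, of types $(t+1,r+2k)$ and $(t+1,r-2k)$, with $0\leq k<K$.

\emph{Splitting all ties.} We split the ties one at a time, level by level. There are $2^t$ ties at level $t$. The identity
\[
 \tfrac12\bigl((r+2k-L)^2+(r-2k-L)^2\bigr)=(r-L)^2+4k^2
\]
shows that the mean of $(r-L)^2$ over these ties is at most $4K^2t\leq4K^2L$. Hence, the fraction of them with $r<2K$ is at most
\[
 \delta=\frac{4K^2L}{(L-2K)^2}.
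\]
Level $t$ therefore reduces $\nu$ by at least
\[
 (1-\delta)\,2^tB_t\,(H_K-1)=(1-\delta)\,\gamma2^L(H_K-1).
\]
The total reduction over the $L$ levels is at most $M$. This proves~\eqref{eq:mergebound}.

For large $n$ we choose
\[
 L=\bigl\lfloor\tfrac12\log_2n\bigr\rfloor,\qquad K=\Bigl\lfloor\frac{\sqrt L}{\ln L}\Bigr\rfloor,\qquad\gamma=\Bigl\lfloor\frac{n}{L2^L}\Bigr\rfloor.
\]
Then $\gamma L2^L=(1-o(1))\,n$, $\delta=o(1)$ and $H_K-1=(\frac12-o(1))\ln\ln n$.
\end{proof}

\begin{remark}
Linear changes of input and output are free in our model. If $F_i$ and $G_j$ are the partial sums of $a$ and $b$, then the partial sums of the merged list are $\max_{i+j=k}(F_i+G_j)$. Theorem~\ref{thm:merge} therefore also applies to the $(\max,+)$ convolution of two concave sequences.
\end{remark}

\subsection{Swapping records and swapping pointers}\label{ss:records}

An algorithm that swaps large records many times would normally swap pointers, and copy each record once at the end. We show that a ReLU network cannot in general make this saving.

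Consider $R=2^m$ lines, with $m\geq1$, numbered $0,\ldots,R-1$. Line $i$ initially holds a record $v_i\in\mathbb{R}^B$. There are $m$ stages of switches, wired in the butterfly pattern that also underlies the bitonic merge. At stage $l$, a switch joins each pair of lines whose numbers differ only in the binary digit of weight $2^{l-1}$. Each switch has its own control $s\in\mathbb{R}$, which is an input, and it swaps its two records if $s>0$.

To make this operation continuous, the switch also clips all entries to $[-|s|,|s|]$. For $c\geq0$, let
\[
 \clip_c(t)=\ReLU(t+c)-\ReLU(t-c)-c,
\]
applied entrywise. With $s^\pm=\ReLU(\pm s)$, a switch computes
\begin{equation}\label{eq:switch}
 (v,\tilde v)\mapsto\bigl(\clip_{s^-}(v)+\clip_{s^+}(\tilde v),\ \clip_{s^-}(\tilde v)+\clip_{s^+}(v)\bigr).
\end{equation}
Let $F_{R,B}$ map the $mR/2$ controls and the $R$ records to the final contents of the lines. The following algorithm computes it in ${\mathcal O}(Rm+RB)$ operations on real numbers and indices.
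\begin{verbatim}
    for i in 0:R-1
        line = i;  bound = Inf
        for l in 1:m
            s = control(l, line)
            bound = min(bound, abs(s))
            if s > 0
                line = xor(line, 2^(l-1))
            end
        end
        y[line] = clip(v[i], bound)
    end
\end{verbatim}

\begin{theorem}\label{thm:records}
The smallest number $M$ of neurons in a ReLU network that computes $F_{R,B}$ exactly satisfies
\[
 \tfrac14\,RB\log_2R\ \leq\ M\ \leq\ 5\,RB\log_2R.
\]
\end{theorem}

\begin{proof}
Formula~\eqref{eq:switch} takes $8B+2\leq10B$ neurons, and there are $mR/2$ switches. This gives the upper bound.

For the lower bound, we start at the input $0$ and introduce the records in the order $i=0,\ldots,R-1$. We call a switch \emph{set} if its control is nonzero. Before record $i$ is introduced, the following properties hold.
\begin{itemize}
\item Each earlier record follows a path of set switches, and its entries are smaller in absolute value than every control on that path.
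\item No other switch is set, and the records $i,\ldots,R-1$ are zero.
\end{itemize}

We count the paths available to record $i$. Choose any signs for the switches that are not set. The first $l-1$ stages permute the records within aligned blocks of $2^{l-1}$ lines. So, at stage $l$, record $i$ meets a record from the other half of its aligned block of $2^l$ lines. If the digit of $i$ with weight $2^{l-1}$ is zero, then this is a later record, and the switch is not set. If the digit is one, then it is an earlier record, and the switch is set.

Thus record $i$ always meets exactly $\zeta(i)$ switches that are not set, where $\zeta(i)$ is the number of zeros among its $m$ binary digits. Choosing their signs successively gives $K=2^{\zeta(i)}$ paths. They end on different lines, because two paths that separate at stage $l$ differ in a digit that later stages do not change.

For path $k$, let $u_k$ equal $\pm1$ on the controls that have to be set, with the chosen signs, and $0$ elsewhere. Let $V$ be the coordinate space of record $i$, and let $\Omega=(-1,1)^B$. For $v\in\Omega$ and small $\varepsilon>0$, a step by $\varepsilon(u_k+v)$ adds $\varepsilon v$ to the output at the end of path $k$, and leaves all other outputs unchanged. It also establishes the two properties for record $i+1$. This is a $K$-way branch of dimension $B$.

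We apply Theorem~\ref{thm:branch} once for each record. Since $H_{2^\zeta}\geq1+\zeta/2$, we find
\[
 M\geq B\sum_{i=0}^{R-1}\bigl(H_{2^{\zeta(i)}}-1\bigr)\geq\frac B2\sum_{i=0}^{R-1}\zeta(i)=\frac{BRm}{4}.\qedhere
\]
\end{proof}

No entry is changed by clipping at the inputs that occur in this proof. The lower bound therefore does not depend on how the switches treat records that exceed their controls.

\begin{corollary}\label{cor:compile}
Let $R=2^m$, $B=m$ and $N=RB$. The continuous and piecewise linear function $F_{R,B}$ has $3N/2$ inputs and $N$ outputs. It is computed in ${\mathcal O}(N)$ operations by an algorithm with comparisons and indirect addressing, and its smallest exact ReLU network has $\Theta(N\log N)$ neurons.
\end{corollary}

\subsection{Dense networks away from the critical values}

One might suspect that Theorem~\ref{thm:records} holds for a simpler reason, namely that linear algebra is of no use for moving data. That is not the case. If the controls stay away from zero and the records are very long, then a dense network removes the logarithm altogether. The construction borrows the two-query decoding rule of the Hadamard code.

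\begin{proposition}\label{prop:dense}
Let $B=2^{R^2}$. There is a network with at most $5RB$ neurons that agrees with $F_{R,B}$ whenever all controls satisfy $|s|\geq1$ and all entries of the records lie in $[-1,1]$.
\end{proposition}

\begin{proof}
On these inputs, $F_{R,B}$ permutes the records. Let $P$ be the permutation matrix, with $P_{ji}=1$ if record $i$ ends on line $j$.

The expression $\ReLU(s+1)-\ReLU(s)$ turns a control into a bit, which takes $mR$ neurons in total. For each of the $2^{mR/2}\leq B$ possible settings of these bits, the Hamming distance $\Delta$ to the actual setting is affine in the bits. One neuron $\ReLU(1-\Delta)$ indicates whether that setting is the actual one. Every function of $P$ is a linear combination of these indicators. If such a function $\chi$ takes the values $\pm1$, and if $|t|\leq C$, then
\[
 \chi t=|t+C\chi|-C=2\ReLU(t+C\chi)-(t+C\chi)-C.
\]
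So one neuron multiplies a bounded quantity by a sign that depends on $P$.

We index the entries of a record by the matrices $y\in\{0,1\}^{R\times R}$, and we denote addition modulo two by $\oplus$. Define linear maps on the collection of all records by
\[
 (Gv)_j(y)=\sum_i(-1)^{y_{ji}}\,v_i(y),\qquad(Xv)_i(y)=v_i(y\oplus P).
\]
The map $G$ is fixed and takes no neurons. The fixed Walsh--Hadamard transform diagonalizes $X$, and the eigenvalues are signs that depend on $P$. Hence, $X$ takes $RB$ neurons. If $i$ is the record that ends on line $j$, then
\[
 (Gv-XGXv)_j(y)=\sum_{i'}(-1)^{y_{ji'}}\bigl(1-(-1)^{P_{ji'}}\bigr)v_{i'}(y)=2\,(-1)^{y_{ji}}\,v_i(y).
\]
Another $RB$ neurons remove the remaining signs. The total is at most $3RB+B+mR\leq5RB$.
\end{proof}

For these records, the factor $\log R$ in Theorem~\ref{thm:records} is the price of remaining correct as the controls approach their critical values.

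\section{Discussion and concluding remarks}

\subsection{Which algorithms can be compiled at linear size?}

The output of an algorithm has to be continuous and piecewise linear before it can be compiled to a ReLU network at all. These properties do not guarantee a network whose size is proportional to the running time. Merging is a counterexample. By Corollary~\ref{cor:compile}, any exact compiler for such algorithms with indirect addressing loses at least a logarithmic factor in the worst case. This gives a quantitative meaning to the absence of a heap that was noted in~\cite{huybrechs}, and the loss persists with dense weights and unlimited depth.

The proofs use perturbations on many different scales, and so they rely on exactness. They give no lower bound for approximation, or for inputs of fixed precision. Proposition~\ref{prop:dense} shows that excluding the inputs near the critical values can change the answer.

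\subsection{What is the true cost of merging?}

We have not determined the size of the smallest unrestricted merging network. It lies between the orders $n\log\log n$ and $n\log n$. The double logarithm arises because the destination of one run restricts the destinations of its neighbours. Our recursion has about $\log n$ levels, and it leaves only about $\sqrt{\log n}$ destinations for a typical run. In~\S\ref{ss:records} a typical record has about $\sqrt R$ destinations, and the same inequality gives the sharp order.

Theorem~\ref{thm:orderaffine} does say what an improvement on Batcher's order of growth would require. The network would have to contain neurons that switch while the order of the inputs stays the same, that is, in regions where the merged list depends linearly on the input.

\end{document}
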